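# Actuator Security Indices Against Learning Attackers: Exact Footprint, Minimum Cuts, and Attack Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actuator security index $\delta$ counts the components that an attacker with an exact model needs for a perfectly undetectable attack. This paper determines what the attacker must pay when an arbitrary subset of the parameters is hidden and has to be learned during the attack. We consider stable structured linear systems with white Gaussian sensor noise of variance $\sigma^2$ and no process noise, and attackers that act on all past measurements. For almost every realization, every bounded persistent attack leaves a trace of energy at least $(\lambda-o(1))\sigma^2\log T$ in the first $T$ measurements. An explicit attack attains this bound whenever $\lambda$ is finite. The constant $\lambda$ is then an integer, given by a cut formula in the system graph. If the gains of the attackable actuators and sensors are hidden, then $\lambda=\delta-1$, whether or not the rest of the model is known. A single minimum cut gives a lower bound on $\lambda$. Finally, we consider attackers that randomize secretly and keep the total Kullback–Leibler divergence below $\varepsilon$. If $1\le\lambda<\infty$, the least time needed to establish an attack of large amplitude $\bar a$ is of order $\varepsilon^{-1}\log^2\bar a$, with a lower bound proportional to $\lambda^2$.

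## I. Introduction

An attack on a control system is perfectly undetectable if it leaves the measurements unchanged. Milošević, Teixeira, Johansson, and Sandberg [1] measure the exposure of an actuator $u_i$ by the least number $\delta(u_i)$ of components used in such an attack against it. The required cancellations depend on exact parameter values, which a real attacker rarely has. Partly for this reason, they introduce a structural upper bound $\delta_r(u_i)$ and relate it to attackers with full, local, and purely structural knowledge.

A small $\delta_r$ proves vulnerability. As [1] points out, the more interesting question is whether a large index gives protection, and only partial answers are available. The lower bound in [1, Proposition 6] concerns an attacker who knows only the structure and holds a single actuator. An attacker who holds several actuators and watches the measurements can tune the actuators against each other until the trace fades.

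This paper finds exactly how much trace such learning must leave, for every pattern of known and hidden parameters.

*Literature Review.* Security indices originate in power system state estimation [2]. Perfectly undetectable attacks were linked to vertex separators in [3]. The index $\delta$ was shown to be generic in [4] and was computed from noise-free data in [5]. In these two works, the index still describes an attacker with an exact model.

Model knowledge is one of the attack resources identified in [6], and divergence-based stealthiness for a known model is studied in [10]. Attacks with a passive learning phase followed by a hijacking phase are analyzed in [7], [8]. Attacks that interleave learning and acting are left open in [7]. A masked identification scheme that stays below a detector threshold appears in [9]. We know of no earlier result that gives the optimal cost of learning an undetectable attack in terms of the network.

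We borrow several ideas. Lai and Robbins [11] found the logarithmic cost of tuning a scalar regression to its root, and our optimal attack ends with a vector version of their scheme. The change of measure in our lower bound follows Rissanen's argument for universal coding [12]. Random signs and square-root laws come from covert communication and covert decision making [13], [14]. Repeated magnification of an estimation error goes back to [15]. The new issue here is that the attacker chooses the inputs and frequencies, and thereby chooses what has to be learned.

*Contributions.* All results concern the model of Section II.

Firstly, we prove that for almost every realization the least normalized trace energy of a bounded persistent attack is $(\lambda+o(1))\log T$, where $\lambda$ is a graph invariant (Theorem 1). The lower bound covers nonlinear, adaptive, and randomized strategies. When $\lambda=\infty$, the energy grows linearly.

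Secondly, we show that $\lambda=\delta-1$ once the gains of the attackable components are hidden (Corollary 1). Thus an index defined for an attacker who knows everything is the exact cost for one who knows no parameter. We also give a polynomial-time lower bound on $\lambda$ and relate it to $\delta_r$ (Corollary 2).

Thirdly, we determine up to a constant factor how long hidden parameters delay a large attack when the attacker randomizes secretly (Theorem 2).

*Organization.* Section II gives the model. Section III defines $\lambda$ and states the main theorem. Section IV relates $\lambda$ to $\delta$ and $\delta_r$. Section V treats secret randomization, Section VI gives an example, and Section VII concludes. The proofs are in the Appendix.

## II. The Footprint of an Attack

### A. Model Setup

We add sensor noise to the steady-state model of [1]:

$$
x(k+1)=Ax(k)+B_aa(k),\qquad y(k)=Cx(k)+D_aa(k)+v(k),\qquad x(0)=0. \tag{1}
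$$

There are $n$ states and $p$ sensors, and $A$ is Schur stable. The vectors $v(k)$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$. The attack $a(k)\in\mathbb R^m$ has one entry, called an *input*, for each actuator and each unprotected sensor. Actuator inputs act through $B_a$. A sensor input is added to its own sensor through $D_a$.

The system graph has as vertices the inputs $\mathcal I$, the states $\mathcal X$, and the sensors $\mathcal Y$. It has an edge $(q,h)$ whenever the entry of $A,B_a,C$, or $D_a$ through which $q$ acts on $h$ is not fixed to zero. We call $q$ the tail and $h$ the head. A *realization* is a vector $\theta$ of edge weights, and "almost every" refers to Lebesgue measure on the stable realizations. The entries of $D_a$ are treated as weights too. When they are known, this merely rescales the inputs.

Fix an arbitrary set of *hidden* edges.

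**Assumption 1.** The attacker controls all inputs. The vector $a(k)$ is a measurable function of the weights that are not hidden, of $y(0),\dots,y(k-1)$, and of random coins independent of the noise.

The attacker may therefore read even the protected sensors. It has no private sensors, and it cannot react to a measurement within the same sampling step.

### B. Problem Formulation

The *target* $g$ is an input or a state, and $s_g(k)$ denotes its signal. We write $\|s\|_T^2=\sum_{k<T}\|s(k)\|^2$. Logarithms are natural.

**Definition 1.** An attack is *persistent* if $\sup_k\|a(k)\|<\infty$ and $\liminf_T\|s_g\|_T^2/T>0$. Its *trace* is $e=y-v$, and its *footprint* is
$$S(T)=\|e\|_T^2/\sigma^2 .$$

Perfect undetectability means $S\equiv0$. For a deterministic strategy, $\mathbb E S(T)/2$ is the Kullback–Leibler divergence between attacked and nominal measurements. The problem is to find the slowest possible growth of $S$ over persistent attacks.

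## III. The Footprint Exponent $\lambda$

### A. Graph Theory

For $H\subseteq\mathcal X\cup\mathcal Y$, let $\rho(H)$ be the largest number of vertex-disjoint paths from $H$ to $\mathcal Y$. Paths of length zero are allowed. By Menger's theorem, $\rho(H)$ is also the size of a minimum vertex cut.

For $Z\subseteq\mathcal I\cup\mathcal X$, let $N(Z)$ consist of the states in $Z$ and the heads of all edges with tail in $Z$. Let $H(Z)\subseteq N(Z)$ consist of the heads of the *hidden* edges with tail in $Z$.

**Definition 2.** A *region* is an inclusion-minimal set $Z$ with $|N(Z)|<|Z|$. The *footprint exponent* of $g$ is
$$
\lambda(g)=\min\{\rho(H(Z)) : Z\text{ is a region containing }g\}, \tag{2}
$$
with $\lambda(g)=\infty$ if there is no such region.

A region is a minimal set of signals that can move while all other signals and all measurements stay at rest. Formula (2) counts the independent ways in which parameter errors excited by that motion reach the sensors.

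To make this precise, let
$$P(z)=\begin{bmatrix}A-zI&B_a\\ C&D_a\end{bmatrix},\qquad G(z)=C(zI-A)^{-1}B_a+D_a .$$
The rows of $P$ are indexed by $\mathcal X\cup\mathcal Y$ and its columns by $\mathcal X\cup\mathcal I$. Write $\mathbf 1_h$ for a unit vector. Put $G_h(z)=C(zI-A)^{-1}\mathbf 1_h$ for a state $h$, and $G_h(z)=\mathbf 1_h$ for a sensor $h$.

A stable realization is *regular* if no minor of $P(z)$ vanishes at a point of the unit circle, apart from the minors that vanish for all $\theta$ and $z$.

**Lemma 1.** The regular realizations form an open set of full measure. For a regular realization and $|z|=1$:

1. The minimal dependent sets of columns of $P(z)$ are the regions. The same holds over the field of rational functions.
2. The vectors $G_h(z)$, $h\in H$, span a space of dimension $\rho(H)$.

### B. Main Result

**Theorem 1.** Fix the graph, the hidden edges, and the target. Let $\lambda=\lambda(g)$, and let Assumption 1 hold.

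1. For every strategy and almost every realization, almost surely on the event that the attack is persistent,
$$\liminf_{T\to\infty}\frac{S(T)}{\log T}\ge\lambda .$$
If $\lambda=\infty$, then even $\liminf_T S(T)/T>0$.
2. If $\lambda<\infty$, there is one deterministic strategy such that, for almost every realization, the attack is almost surely persistent and
$$\lim_{T\to\infty}\frac{S(T)}{\log T}=\lambda .$$

The exponent depends on neither the weights nor the noise level. It can be far smaller than the number of hidden parameters, and these parameters need not be identifiable. The reason is that the attacker can compress its ignorance into $\lambda$ virtual actuators.

**Proposition 1.** Let $\lambda<\infty$. There are $f_0\in\mathbb R^m$ and $F\in\mathbb R^{m\times\lambda}$, depending only on the known weights, such that the following holds for almost every realization. The matrix $J=G(1)F$ has full column rank, and
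$$G(1)(f_0+F\tau^*)=0$$
for some $\tau^*\in\mathbb R^\lambda$. The constant attack $f_0+F\tau^*$ gives $g$ a nonzero steady-state value.

The optimal attack tunes these $\lambda$ numbers, and each costs $\log T$. Part 1 of the theorem says that no other choice of inputs, frequencies, or probing signals is cheaper.

**Remark 1.** Suppose that $1\le\lambda<\infty$, that the strategy is deterministic, and that the operator knows both the strategy and $\theta$. The operator can compute the log-likelihood ratio
$$L(T)=\sigma^{-2}\sum_{k<T}\Big(e(k)^\top y(k)-\tfrac12\|e(k)\|^2\Big) \tag{3}$$
and raise an alarm when it reaches $\log(1/\alpha)$. By the martingale maximal inequality, the probability of ever raising a false alarm is at most $\alpha$. Under a persistent attack, the martingale strong law gives $L(T)/S(T)\to1/2$. Hence the alarm time is at most $\alpha^{-2/\lambda+o(1)}$ as $\alpha\to0$, and the strategy of Part 2 attains this exponent.

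## IV. Properties of $\lambda$

### A. Relation to $\delta$

By [1, Proposition 1], $\delta(u_i)$ is the least size of a set of inputs containing $u_i$ whose columns in $G$ keep their normal rank when $u_i$ is removed.

**Corollary 1.** At every regular realization, and for every set of hidden edges, $\lambda(u_i)\le\delta(u_i)-1$. If the entries of $B_a$ and the rows of $C$ belonging to unprotected sensors are hidden, then
$$\lambda(u_i)=\delta(u_i)-1 .$$

This has two consequences. Firstly, a large $\delta$ is a guarantee even against an attacker who already holds every attackable component. Each additional unit of $\delta$ costs that attacker another $\log T$ of footprint. Secondly, once these gains are hidden, hiding $A$ as well does not change the leading term.

### B. A Minimum Cut Certificate and the Relation to $\delta_r$

Let $\kappa(g)=\rho(H(\{g\}))$. This number is found by one maximum flow computation.

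**Corollary 2.**

1. For every target, $\lambda(g)\ge\kappa(g)$.
2. Let actuators and sensors be dedicated as in [1, Assumption 2], and let $u_i$ drive the state $x_i$. Then $\lambda(x_i)\le\delta_r(u_i)-1$.
3. If in addition every state is actuated, no sensor is protected, and all edges leaving $x_i$ are hidden, then $\kappa(x_i)=\lambda(x_i)=\delta_r(u_i)-1$.

For a state $g$, the number $\kappa(g)$ does not depend on which components can be attacked. As a function of the set of installed sensors it is a matroid rank function [17], so it is submodular. The greedy covering method of [1, Section VI] can therefore be applied to $\sum_g\min\{\kappa(g),k_g\}$. Any placement that reaches $\kappa(g)\ge k_g$ certifies $\lambda(g)\ge k_g$.

## V. Attackers With Secret Randomness

If the coins are secret, the operator cannot evaluate (3). We now ask what the footprint bound still implies.

**Definition 3.** A strategy is *$\varepsilon$-covert* at $\theta$ if the law of the entire sequence $y$, averaged over the coins, has divergence at most $\varepsilon$ from the law of $v$. Given $c>0$, an attack on the actuator $u_i$ with amplitude bound $\bar a$ is *established by time $T$* if $\|a^{(i)}\|_{T'}^2\ge c\,\bar a^2T'$ for all $T'\ge T$.

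By Pinsker's inequality, a covert attack raises the alarm probability of any detector by at most $\sqrt{\varepsilon/2}$.

Let $\Theta_0$ be a compact box of regular realizations with nonempty interior. Let $T^*(\bar a)$ be the least $T$ for which some strategy with $\|a(k)\|\le\bar a$ is, at every $\theta\in\Theta_0$, both $\varepsilon$-covert and established by time $T$ with probability at least $\beta$.

**Theorem 2.** Let Assumption 1 hold, and let $1\le\lambda=\lambda(u_i)<\infty$. There are $c_0,K_0>0$, depending only on the graph, $\Theta_0$, and $\sigma$, such that for $0<c\le c_0$, $0<\varepsilon\le1$, and $0<\beta<1$,
$$
\frac{\beta^2\lambda^2}{p\,\varepsilon}\le\liminf_{\bar a\to\infty}\frac{T^*(\bar a)}{\log^2\bar a}\le\limsup_{\bar a\to\infty}\frac{T^*(\bar a)}{\log^2\bar a}\le\frac{K_0}{(1-\beta)^2\varepsilon}.
$$
The strategy giving the upper bound uses no weight. It needs only the dimensions and a bound on the gain, the settling time, and the noise level.

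An attacker with the exact model needs a time independent of $\bar a$. Against secret randomization, hidden parameters thus buy a delay of order $\log^2\bar a$, and no more. Under the hypothesis of Corollary 1, the guaranteed delay is proportional to $(\delta(u_i)-1)^2$.

## VI. Illustrative Example

Let $m\ge2$ actuators drive the states $x_1,\dots,x_m$, one each. Each of these states feeds each of $m-1$ hubs. Each hub feeds each of $p\ge m$ terminal states, and every terminal state has a protected sensor. For regular weights, $\delta(u_1)=m$ and $\delta_r(u_1)=\infty$.

The only region consists of the actuators and $x_1,\dots,x_m$. Formula (2) gives the following values.

| Hidden weights | $\lambda(u_1)$ |
|---|---|
| All edges leaving hubs or terminal states | $0$ |
| The gains of $q$ actuators | $\min\{q,m-1\}$ |
| The $qm$ edges entering $q$ hubs | $q$ |
| All edges | $m-1$ |

Hiding the $mp$ weights in the first row achieves nothing. Hiding just $m-1$ actuator gains achieves as much as hiding the whole model.

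## VII. Conclusion and Future Work

We determined the least footprint of a learning attacker for every pattern of model knowledge. Its exponent is a graph invariant, and it equals $\delta-1$ when the component gains are hidden. The same exponent bounds the speed of secretly randomized attacks.

Several questions remain open. Process noise and private sensors let an attacker learn without leaving a trace, so they fall outside our lower bounds. So do the local state readings of the Type 2 attacker in [1] and the overwriting of a sensor within one sampling step. The constants in Theorem 2 do not match. Finally, we give no efficient algorithm for $\lambda$ itself, only for its lower bound $\kappa$.

## Appendix

### A. Proofs of Section III

We use two identities, both verified by substitution. For any vector $s=(x,f)$,
$$G(z)f=\sum_{h\in\mathcal X\cup\mathcal Y}(P(z)s)_h\,G_h(z). \tag{4}$$
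For $s=((zI-A)^{-1}B_af,\,f)$ and an edge $(q,h)$,
$$\frac{\partial G(z)}{\partial\theta_{(q,h)}}\,f=s_q\,G_h(z). \tag{5}$$

**Proof of Lemma 1.** Call a square submatrix of $P$ *matchable* if its structurally nonzero positions contain a perfect matching. The diagonal of $A-zI$ counts as structurally nonzero. All other minors vanish identically.

If each state row of $P(1)$ is multiplied by its own free factor, the structurally nonzero entries become independent variables. So every matchable minor of $P(1)$ is a nonzero polynomial in $\theta$. For almost every $\theta$, stable or not, the matchable minors of $P(z)$ therefore have finitely many roots.

Replacing $(A,B_a)$ by $(tA,tB_a)$ multiplies these roots by $t$. Only finitely many $t\in[1,2]$ put a root on the unit circle. By Fubini's theorem, the realizations with such a root form a null set. Openness follows from continuity and compactness of the circle.

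At a regular realization, the rank of each submatrix equals the size of its largest matching, both at $|z|=1$ and over the rational functions. Hall's theorem gives Part 1. In particular, a region satisfies $|N(Z)|=|Z|-1$. Its submatrix with rows $N(Z)$ and columns $Z\setminus\{q\}$ is invertible for each $q\in Z$.

For Part 2, append the columns $\mathbf 1_h$, $h\in H$, to the state columns of $P(z)$. The resulting matrix has rank $n+\operatorname{rank}[G_h(z)]_{h\in H}$. Its minors are, up to sign, zero or minors of $P(z)$, so this rank takes its generic value. The generic rank of a structured transfer matrix is the largest number of vertex-disjoint input–output paths [16], which here is $\rho(H)$. ∎

The next lemma says that a fixed signal is nearly invisible only on a thin set of hidden weights.

**Lemma 2.** Let $\Theta_0$ be a compact box of regular realizations, let $c>0$, and let $1\le\lambda<\infty$. There are $K_1,T_0$ with the following property. Fix $T\ge T_0$, numbers $\bar a,R>0$, a deterministic signal with $\|a(k)\|\le\bar a$ for $k<T$, and the known weights. Then the hidden weights for which
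$$\theta\in\Theta_0,\qquad \|s_g\|_T^2\ge c\,\bar a^2T,\qquad \|e\|_T\le R$$
have Lebesgue measure at most $K_1\big(R/(\bar a\sqrt T)\big)^\lambda$.

If $\lambda=\infty$, there are $\gamma,T_0>0$ such that this set is empty for $T\ge T_0$ and $R\le\gamma\bar a\sqrt T$.

*Proof.* Normalize $\bar a=1$, and put $a(k)=0$ for $k\ge T$. Let $\Psi(\theta)$ be the vector $T^{-1/2}(e(k))_{k<T}$. The first and second derivatives of $G$ with respect to $\theta$ are uniformly stable filters on $\Theta_0$. So those of $\Psi$ are bounded uniformly in $a$ and $T$.

*Claim.* There are $\gamma,T_0>0$ such that the following holds for $T\ge T_0$ and $\theta\in\Theta_0$. If $\|s_g\|_T^2\ge cT$ and $\|\Psi(\theta)\|\le\gamma$, then for some set $E$ of $\lambda$ hidden edges the partial Jacobian $\partial_E\Psi(\theta)$ has least singular value at least $\gamma$.

Suppose not, and take counterexamples with $T\to\infty$ and $\gamma\to0$. Each supplies, for every $E$, a real unit vector $w_E$ with $\|\partial_E\Psi\,w_E\|<\gamma$. Each also has a matrix-valued periodogram
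$$d\mu=(2\pi T)^{-1}\hat a(\omega)\hat a(\omega)^*d\omega ,$$
whose trace has mass at most one. Along a subsequence, $\theta$ and all $w_E$ converge, and $\mu$ converges weakly. We use the same letters for the limits.

For a stable filter $U$, Parseval's identity gives
$$T^{-1}\|Ua\|_T^2=\int\operatorname{tr}(U\,d\mu\,U^*)+O(1/T),$$
because the response after time $T$ has bounded energy. Let $U_g$ be the transfer function from $a$ to $s_g$, and let $U_E$ be the derivative of $G$ in the direction $w_E$. The error terms are uniform on $\Theta_0$, so in the limit
$$\int\operatorname{tr}(G\,d\mu\,G^*)=0,\qquad\int\operatorname{tr}(U_E\,d\mu\,U_E^*)=0\ \ \text{for all }E,\qquad\int U_g\,d\mu\,U_g^*\ge c .$$

Consider the positive semidefinite density of $\mu$ with respect to its trace. At some point $z$ of the unit circle, one of its columns $f$ satisfies
$$G(z)f=0,\qquad U_E(z)f=0\ \ \text{for all }E,\qquad U_g(z)f\ne0 .$$
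Then $s=((zI-A)^{-1}B_af,f)$ lies in the kernel of $P(z)$, and $s_g\ne0$. By Lemma 1, its support contains a region $Z\ni g$. If $\lambda=\infty$, this is already a contradiction, which proves the last assertion of the lemma.

Otherwise $\rho(H(Z))\ge\lambda$. Choose $\lambda$ hidden edges $E$ with tails in $Z$ whose heads have disjoint paths to $\mathcal Y$. By (5),
$$U_E(z)f=\sum_{(q,h)\in E}(w_E)_{(q,h)}\,s_q\,G_h(z).$$
Each $s_q$ is nonzero, and the vectors $G_h(z)$ are independent by Lemma 1. So the sum is nonzero. This contradiction proves the Claim.

Now cover $\Theta_0$ by finitely many boxes, independent of $a$ and $T$, on each of which the Jacobian of $\Psi$ varies by at most $\gamma/2$. Suppose that $R/\sqrt T\le\gamma$ and that a box meets the set in question. Take $E$ from the Claim at one such point. Any two points of that box which differ only in the coordinates $E$ satisfy
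$$\|\Psi(\theta)-\Psi(\theta')\|\ge\tfrac\gamma2\|\theta-\theta'\| .$$
Within the box, each section of the set along these $\lambda$ coordinates therefore has diameter at most $4R/(\gamma\sqrt T)$. Fubini's theorem gives the bound. For $R/\sqrt T>\gamma$, the bound holds after enlarging $K_1$. ∎

**Proof of Theorem 1, Part 1.** The case $\lambda=0$ is trivial, and the case $\lambda=\infty$ follows from Lemma 2. Otherwise, fix a box $\Theta_0$ of regular realizations, numbers $\bar a,c>0$, and $0<\lambda'<\lambda$.

Let $\mathbb P_\theta$ be the joint law of the coins and the measurements. Let $\mathbb P_0$ be their law when the measurements are pure noise. Under both laws, we compute $a$ from the strategy, and then $e,s_g,S$ from $a$ and $\theta$. Let $\Omega_T(\theta)$ be the event
$$\max_{k<T}\|a(k)\|\le\bar a,\qquad \|s_g\|_T^2\ge c\,\bar a^2T,\qquad S(T)\le\lambda'\log T .$$

Under $\mathbb P_0$, the signal $a$ does not depend on the hidden weights. Lemma 2 and Tonelli's theorem give
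$$\int_{\Theta_0}\mathbb P_0(\Omega_T(\theta))\,d\theta=O\big((\log T/T)^{\lambda/2}\big). \tag{6}$$

Up to time $T$, the density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is $\exp L(T)$, with $L$ as in (3). Under $\mathbb P_\theta$ we have $L=S/2+M$, where $M(T)=\sigma^{-2}\sum_{k<T}e(k)^\top v(k)$. For $\eta>0$, the variable $\exp(\eta M-\eta^2S/2)$ has mean one. So $M\le\eta S/2+\eta\log T$ outside an event of probability $T^{-\eta^2}$. Therefore
$$\mathbb P_\theta(\Omega_T(\theta))\le T^{-\eta^2}+T^{(1+\eta)\lambda'/2+\eta}\,\mathbb P_0(\Omega_T(\theta)).$$

For small $\eta$, (6) shows that the integral of the right side over $\Theta_0$ is summable along $T=2^j$. By the Borel–Cantelli lemma, for almost every $\theta\in\Theta_0$, almost surely only finitely many of these events occur.

Apply this to countably many boxes covering the regular realizations and to all rational $\bar a,c,\lambda'$. A persistent attack then satisfies $S(2^j)>\lambda'\log 2^j$ for all large $j$ and each rational $\lambda'<\lambda$. Since $S$ is nondecreasing, the assertion follows. ∎

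**Proof of Proposition 1.** Let $Z$ attain (2), and put $H=H(Z)$. Choose $h_1,\dots,h_\lambda\in H$ with disjoint paths to $\mathcal Y$.

Form $\hat\theta$ from the known weights and a guess for the hidden ones, and let $\hat P$ be $P(1)$ at $\hat\theta$. For generic $\hat\theta$, the submatrix with rows $N(Z)$ and columns $Z\setminus\{g\}$ is invertible. So there are unique vectors $s^0,\dots,s^\lambda$ supported on $Z$ with
$$\hat Ps^0=0,\quad s^0_g=1,\qquad\qquad \hat Ps^l=\mathbf 1_{h_l},\quad s^l_g=0\quad(1\le l\le\lambda).$$
Let $f_l$ be the input part of $s^l$, and let $F=[f_1\cdots f_\lambda]$.

On the columns $Z$, the true matrix $P(1)$ differs from $\hat P$ only in the rows $H$. Hence every $P(1)s^l$ is supported on $H$. By (4), all $\lambda+1$ vectors $G(1)f_l$ lie in the span of the $G_h(1)$, $h\in H$. At a regular realization this span has dimension $\lambda$. Whenever $J$ has full column rank, the required equation is therefore solved by
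$$\tau^*=-(J^\top J)^{-1}J^\top G(1)f_0 .$$

Both $\det J^\top J$ and the steady-state value of $g$ under $f_0+F\tau^*$ are rational functions of $\theta$ and the guess. Evaluate them where $\hat\theta=\theta$ is regular. There (4) gives $G(1)f_0=0$ and $G(1)f_l=G_{h_l}(1)$. So $J$ has full column rank, $\tau^*=0$, and the value of $g$ is one.

Neither function is thus identically zero. By Fubini's theorem, we can fix one guess for which both are defined and nonzero for almost every $\theta$. ∎

**Proof of Theorem 1, Part 2.** The attacker uses $a(k)=f_0+F\tau(k)$. If $\lambda=0$, this is a constant signal whose trace decays exponentially. Assume $\lambda\ge1$.

*The strategy.* Calibration window $r=1,2,\dots$ starts at time $(\lambda+1)\lceil\exp r^3\rceil$. In it, $\tau$ is held for $r$ steps at each of $0,\mathbf 1_1,\dots,\mathbf 1_\lambda$. Column $l$ of the estimate $\hat J$ is the mean of $y$ over the stretch with $\tau=\mathbf 1_l$, minus its mean over the stretch with $\tau=0$.

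Before the first window, $\tau=0$. At any later time $t$ outside the windows, let $r$ and $\hat J$ belong to the latest window. Then $\tau(t)$ is the projection onto the ball of radius $\sqrt r$ of
$$\hat\tau(t)=\frac1t\sum_{k<t}\big(\tau(k)-\hat J^{+}y(k)\big),$$
where $^+$ denotes the pseudoinverse. Only $O(\log^{2/3}T)$ steps before time $T$ are spent in windows. The estimates below hold almost surely, with constants that may be random.

*The noise.* For a signal $s$, put $\bar s(t)=t^{-1}\sum_{k<t}s(k)$ and $\bar s(0)=0$. For an orthogonal projector $\Pi$,
$$\|\Pi\bar v\|_T^2=(\operatorname{rank}\Pi+o(1))\,\sigma^2\log T. \tag{7}$$
To see this, embed the partial sums of one coordinate in a Brownian motion $b(t)$. The process $\exp(-u/2)\,b(\exp u)$ is stationary and ergodic, so $\int_1^Tb(t)^2t^{-2}dt\sim\sigma^2\log T$. Rounding $t$ down changes $b(t)/t$ by a variable of variance $O(t^{-2})$. This change is almost surely square integrable, which proves (7). The same variance bound shows that the increments of $\bar v$ are square summable.

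*The estimation error.* Put $d=\tau-\tau^*$, and write $G(z)=G(1)+(1-z^{-1})\tilde G(z)$ with $\tilde G$ stable. Then
$$e=Jd+(1-z^{-1})\tilde Ga. \tag{8}$$
The last term telescopes. Its sum over any time interval is bounded by a constant times the largest input so far, which is $O(\sqrt r)$.

Noise averages over $r$ steps tend to zero by the Borel–Cantelli lemma. Hence $\hat J\to J$, and so $\hat J^+\to J^+$. Outside the windows, (8) also gives
$$\hat\tau(t)-\tau^*=(I-\hat J^+J)\,\bar d(t)-\hat J^+\bar v(t)+O(\log t/t). \tag{9}$$

Eventually the ball contains $\tau^*$, so projection does not increase the error. Hardy's inequality gives $\|\bar d\|_T\le2\|d\|_T$. Also $I-\hat J^+J\to0$, and $d$ is bounded in the windows. So (7) and (9) imply
$$\|d\|_T\le\tfrac12\|d\|_T+O(\sqrt{\log T}).$$

Thus $\|d\|_T=O(\sqrt{\log T})$. It follows that $\bar d\to0$ and, by (9), that $\hat\tau\to\tau^*$. The attack is therefore bounded, and the projection is eventually inactive. The signal $s_g$ differs from a nonzero constant by $O(\sqrt{\log T})$ in the norm $\|\cdot\|_T$, so the attack is persistent.

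*The footprint.* Using (9) again,
$$\|d+J^+\bar v\|_T=o(\sqrt{\log T}).$$
In particular, the increments of $a$ have norm $o(\sqrt{\log T})$. By (8),
$$\|e\|_T=\|JJ^+\bar v\|_T+o(\sqrt{\log T}).$$
The projector $JJ^+$ has rank $\lambda$, so (7) finishes the proof. ∎

### B. Proofs of Section IV

**Proof of Corollary 1.** Column $u_i$ of $G$ is a rational combination of some other columns of $G$ exactly when column $u_i$ of $P$ is a combination of those input columns and the state columns. By Lemma 1, $\delta(u_i)$ is therefore the least number of inputs in a region containing $u_i$. If there is no such region, both $\delta$ and $\lambda$ are infinite.

If a region $Z$ has $q$ inputs, then $N(Z)\setminus Z$ has $q-1$ vertices. This set meets every path from $N(Z)$ to $\mathcal Y$. Hence
$$\rho(H(Z))\le q-1, \tag{10}$$
and $\lambda\le\delta-1$ follows.

Now assume that the stated weights are hidden, and let $Z\ni u_i$ be a region. The heads of the edges leaving its actuators lie in $H(Z)$. If $Z$ contains a sensor input, minimal dependence forces a state of $Z$ to act on the same sensor. So that sensor lies in $H(Z)$ too.

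The columns of $G$ indexed by the inputs of $Z$ thus lie in the span of the $G_h$, $h\in H(Z)$. These columns include a minimal dependent set containing $u_i$, so their normal rank is at least $\delta(u_i)-1$. Lemma 1 gives $\rho(H(Z))\ge\delta(u_i)-1$. ∎

**Proof of Corollary 2.** Part 1 holds because $H(\{g\})\subseteq H(Z)$ whenever $g\in Z$.

For Part 2, recall from [1, Problem 2] that $\delta_r(u_i)-1$ is the least size of a set that meets every path from $x_i$ to $\mathcal Y$ and consists of unprotected sensors and actuated states other than $x_i$. Suppose that it is finite. As in [1, Theorem 2], apply an impulse at $u_i$ and use the inputs of such a set to hold its vertices at zero. This gives a rational kernel vector of $P$ that is nonzero at $x_i$ and uses at most $\delta_r(u_i)$ inputs. Its support contains a region containing $x_i$, and (10) applies.

In Part 3, every state other than $x_i$ and every sensor may belong to the set. Menger's theorem gives $\delta_r(u_i)-1$ paths from $x_i$ to $\mathcal Y$ that share only $x_i$. Deleting their first vertex shows that $\kappa(x_i)\ge\delta_r(u_i)-1$. ∎

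### C. Proofs of Section V

**Proof of Theorem 2, lower bound.** Since $e(k)$ is independent of $v(k)$, we have $\mathbb E\|y\|_T^2/\sigma^2=pT+\mathbb ES(T)$. For $0<t<1/2$, the variational formula for divergence gives
$$t\,(pT+\mathbb ES(T))\le\varepsilon-\frac{pT}2\log(1-2t)\le\varepsilon+pTt+\frac{pTt^2}{1-2t}.$$
Taking $1/t=2+\sqrt{pT/\varepsilon}$ yields
$$\mathbb ES(T)\le2\sqrt{p\varepsilon T}+2\varepsilon. \tag{11}$$

Suppose that the attack is established by time $T$ with probability at least $\beta$. Increasing $T$ if necessary, assume $T\ge T_0$. We may also assume $T\le\log^3\bar a$, since otherwise there is nothing to prove.

Draw $\theta$ uniformly from $\Theta_0$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $\theta$, the coins, and the first $T$ measurements under $\mathbb P_\theta$ and $\mathbb P_0$, respectively. The divergence of $\mathbb P$ from $\mathbb Q$ is $\mathbb ES(T)/2$.

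Let $\Omega$ be the event that the amplitude bound holds before $T$, that $\|a^{(i)}\|_T^2\ge c\,\bar a^2T$, and that $S(T)\le\log^3\bar a$. By (11) and Markov's inequality, $\mathbb P(\Omega)\ge\beta-o(1)$. By Lemma 2, $\mathbb Q(\Omega)\le\bar a^{-\lambda+o(1)}$. The data processing inequality gives
$$(\beta\lambda-o(1))\log\bar a\le\mathbb P(\Omega)\log\frac1{\mathbb Q(\Omega)}\le\sqrt{p\varepsilon T}+\varepsilon+\log2 ,$$
which is the claimed bound. ∎

**Proof of Theorem 2, upper bound.** A *pulse* is an input signal supported on the times $0,\dots,n$. We view it as a vector $f\in\mathbb R^\nu$, where $\nu=m(n+1)$. Let $\Phi f$ consist of the first $\ell=2n+1$ samples of $Gf$. There is $K\ge1$ such that $1/K\le\sigma\le K$ and, throughout $\Theta_0$,
$$\|\Phi\|\le K,\qquad \|(Gf)(k)\|\le K\exp(-k/K)\,\|\Phi f\|. \tag{12}$$
Indeed, from time $n+1$ on, the response obeys the recurrence given by the characteristic polynomial of $A$. The associated companion matrices form a compact set of stable matrices.

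Apply Cramer's rule to a region containing $u_i$. This gives a kernel vector of $P(z)$ whose entries are polynomials of degree at most $n$, continuous in $\theta$, with a nonzero entry at $u_i$. Multiply by $z^{-n}$ and normalize the input part. We obtain a pulse $f$ with $\|f\|=1$ and $\Phi f=0$. By compactness, $\|f^{(i)}\|^2\ge c_1>0$ on $\Theta_0$. This pulse is used only in the analysis.

Below, implied constants depend only on $K,n,m,p$.

*The strategy.* Put $\gamma=(1-\beta)/12$, $j_0=\lceil3\log_2\bar a\rceil$, and $\eta^2=\gamma\varepsilon/(K_3j_0)$. Define
$$
\eta_j^2=\eta^2\min\{1,2^{j_0-j}\},\qquad
\zeta_j^2=\begin{cases}\gamma\sqrt{1-j/j_0},&j<j_0,\\ \gamma\,(3/4)^{j-j_0},&j\ge j_0.\end{cases}
$$
A *slot* has $\ell$ steps, and a *round* has $\nu$ slots. Epoch $j\ge0$ has $R_j=\lceil K_2/(\eta_j\zeta_j)^2\rceil$ rounds. The constants $K_2,K_3\ge1$ are chosen below.

Start with $Q_0=I/K$. In slot $l$ of each round of epoch $j$, inject the pulse $\eta_jQ_j\mathbf 1_l$, multiplied by a fresh fair sign. Multiply the measurements in that slot by the same sign and divide by $\eta_j$. The average of these vectors over the rounds is column $l$ of a matrix $\hat W_j$. Then update
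$$Q_{j+1}=2Q_j\Big(I+\hat W_j^\top\hat W_j+4\eta_{j+1}^2\bar a^{-2}Q_j^\top Q_j\Big)^{-1/2}. \tag{13}$$

Put $W_j=\Phi Q_j$ and $E_j=\hat W_j-W_j$. From (13),
$$\eta_{j+1}\|Q_{j+1}\|\le\bar a,\qquad\|W_{j+1}\|\le2(1+\|E_j\|). \tag{14}$$
Pulses do not overlap, so $\|a(k)\|\le\bar a$ for all $k$ when $\bar a\ge1$.

*Estimation errors.* Write $[X]=(\mathbb E\|X\|^4)^{1/4}$. We show by induction that
$$[W_j]\le4,\qquad[E_j]\le\zeta_j. \tag{15}$$

We have $\|W_0\|\le1$. Suppose that the first bound holds up to epoch $j$. A column of $\eta_jR_jE_j$ is a sum of $R_j$ terms $bX$. Here $b$ is the sign of a slot, and $X$ consists of the noise and the responses to earlier pulses in that slot. By (12), $[X]=O(1)$.

The sign $b$ is independent of the pair formed by $X$ and the preceding partial sum $Y$. Expanding the fourth power gives
$$[Y+bX]^2\le[Y]^2+3[X]^2 .$$
Hence $[E_j]^2=O(1/(\eta_j^2R_j))$, which is at most $\zeta_j^2$ for large $K_2$. Since $\zeta_j\le1$, (14) gives $[W_{j+1}]\le4$.

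*Covertness.* Let $b_1,\dots,b_M$ be independent fair signs. Let $h_1,\dots,h_M$ be fixed vectors with Gram matrix $\sigma^2\Gamma$, and let $\mu$ be a fixed vector. Then
$$D\Big(\mu+\sum_s b_sh_s+v\,\Big\|\,v\Big)\le\frac{\|\mu\|^2}{2\sigma^2}+M\|\Gamma\|^2. \tag{16}$$

The shift $\mu$ contributes exactly the first term, so assume $\mu=0$. If $\|\Gamma\|>1/2$, convexity bounds the divergence by $\operatorname{tr}\Gamma/2\le M\|\Gamma\|^2$. Otherwise, let $b'$ be an independent copy of the sign vector $b$. The chi-square bound gives
$$D\le\log\mathbb E\exp(b^\top\Gamma b')\le-\tfrac12\log\det(I-\Gamma^2)\le M\|\Gamma\|^2 .$$
The middle step replaces each sign vector by a standard Gaussian vector, using $\cosh t\le\exp(t^2/2)$. This proves (16).

By the chain rule and convexity, the total divergence is at most the sum of the expected divergences of the epochs, each conditioned on all earlier signs and measurements. In epoch $j$, apply (16) with $M=\nu R_j$, and let $\mu_j$ be the response to the pulses of earlier epochs. From (12), (15), and Young's convolution inequality,
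$$\|\Gamma\|=O(\eta_j^2\|W_j\|^2),\qquad(\mathbb E\|\mu_j\|^2)^{1/2}=O\Big(\sum_{l<j}\eta_l\exp\big(-(j-l)/K\big)\Big).$$
Using (15) and Young's inequality once more, the total divergence is
$$O\Big(\sum_j(\eta_j^2+R_j\eta_j^4)\Big)=O\Big(\sum_j\eta_j^2/\zeta_j^2\Big)=O(j_0\eta^2/\gamma).$$
This is at most $\varepsilon$ for large $K_3$.

*Growth.* By (15), the variable
$$\sum_{j<j_0}\frac{\|E_j\|^2}{j_0-j}+\sum_{j\ge j_0}\|E_j\|^2$$
has mean at most $6\gamma$. So it is at most $1/2$ with probability at least $\beta$. We work on this event.

Put $\xi_j=\bar a^2\|Q_j^{-1}f\|^2/\eta_j^2$. Since $W_jQ_j^{-1}f=\Phi f=0$, the update (13) gives
$$\xi_{j+1}\le\frac{\eta_j^2}{4\eta_{j+1}^2}\,(1+\|E_j\|^2)\,\xi_j+1 .$$
Over the last $s$ epochs before $j_0$, the numbers $\|E_j\|^2$ sum to at most $s/2$. The product of the corresponding factors is therefore at most $(\exp(1/2)/4)^s\le2^{-s}$. Hence, for large $\bar a$,
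$$\xi_{j_0}\le2^{-j_0}\bar a^2K^2/\eta^2+2\le4 .$$
For $j\ge j_0$ the factor is at most $3/4$, so $\xi_j\le4$ forever.

Write $f=Q_j(Q_j^{-1}f)$ and restrict to the entries of $u_i$. By the Cauchy–Schwarz inequality, the energy injected at $u_i$ in any round of an epoch $j\ge j_0$ is at least
$$\bar a^2\|f^{(i)}\|^2/\xi_j\ge c_1\bar a^2/4 .$$

Epoch $j_0$ starts at time
$$t_0=\ell\nu\sum_{j<j_0}R_j=O\big(j_0^2/(\gamma^2\varepsilon)\big).$$
With $c_0=c_1/(8\ell\nu)$, the attack is established by time $2(t_0+\ell\nu)$. This is the claimed bound. ∎
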